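# Estimating a heavy-tailed mean under arbitrary random censoring when the tail has a convergent power expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme value estimators of the mean from censored data require a heavy-tailed censoring variable. We remove this requirement when the survival function is, for large $x$, an absolutely convergent series $\sum c_jx^{-a_j}$ with unknown coefficients and unknown real exponents larger than one. Censoring is independent and all laws are continuous. Over the class defined by $a_j\ge\lambda_j$ and a bound on the coefficients, the minimax risk is $n^{-1/2+o(1)}$ for every censoring law with unbounded support if and only if $\limsup j/\lambda_j<\infty$. For $\lambda_j=\alpha+j\rho$ we bound the risk from above and below in terms of the censoring law. If the censoring tail is of order $x^{-\beta}$ with $\beta>\alpha-2$, the exact order is $n^{-1/2}(\log n)^{2(2+\beta-\alpha)/\rho}$. Finally, we consider tails $x^{-\alpha}g(x^{-\rho})$ with $\alpha>1$, $g$ analytic at $0$ and $g(0)g'(0)\ne0$, which include the Burr, Fréchet and Student tails. With $\alpha$, $\rho$ and $g$ unknown, we construct an estimator that is asymptotically normal, without bias and at rate $n^{-1/2+o(1)}$, under every censoring law with unbounded support.

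**Keywords:** Central limit theorem; Dirichlet series; Heavy tails; Kaplan–Meier estimator; Minimax rate; Random censoring.

**AMS 2020 Subject Classification:** 62G32; 62N02; 62C20; 41A17.

## 1. Introduction

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ be two independent samples of positive random variables with continuous cumulative distribution functions (cdf's) $F$ and $G$. The data are $Z_i:=\min(X_i,Y_i)$ and $\delta_i:=\mathbf 1\{X_i\le Y_i\}$. Complete data are included by allowing $G\equiv0$. We write $\overline F:=1-F$, $\overline G:=1-G$, $\overline H:=\overline F\,\overline G$ and $\tau_G:=\sup\{x:\overline G(x)>0\}$. Let $Z_{1:n}<\dots<Z_{n:n}$ be the order statistics and $R_n(x):=\#\{i:Z_i\ge x\}$. The estimator of Kaplan and Meier (1958) is
$$\overline F_n(x)=1-F_n(x):=\mathbf 1\{x<Z_{n:n}\}\prod_{Z_i\le x}\Big(1-\frac{\delta_i}{R_n(Z_i)}\Big).$$
The parameter of interest is the mean $\mu:=\int_0^\infty\overline F(x)dx$.

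Suppose for a moment that $\overline F$ and $\overline G$ are of order $x^{-\alpha}$ and $x^{-\beta}$. The central limit theorems of Stute (1995) and Akritas (2000) do not apply to the Kaplan–Meier mean when
$$1<\alpha<\beta+2.\tag{1.1}$$
For this range Soltane, Meraghni and Necir (2015), extending Peng (2001), attach a fitted Pareto tail to $\overline F_n$ and prove asymptotic normality under second-order regular variation of both tails. If the second term of $\overline F$ is of order $x^{-\alpha-\rho}$, the fastest rate that their theorem allows is
$$n^{-(\alpha-1+\rho)/(\alpha+\beta+2\rho)}.\tag{1.2}$$

The exponent in (1.2) is less than $1/2$ and tends to zero as $\beta\to\infty$. This limit matters in practice. In the AIDS example quoted by these authors $\beta$ is about $20$, and censoring caused by the end of a study is not heavy-tailed at all. Under exponential censoring, a second-order condition gives only a logarithmic minimax rate, however large $\rho$ is (Remark 2.2). We therefore ask what must be known about $F$ for the mean to be well estimated *whatever the censoring law*.

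Most standard heavy-tailed models satisfy much more than a second-order condition: their tails have convergent expansions in powers of $x$. Fix $L\ge1$, $x_0>0$ and numbers $1<\alpha=\lambda_0\le\lambda_1\le\cdots$ tending to infinity. Let $\mathcal A$ be the class of continuous cdf's of positive variables such that
$$\overline F(x)=\sum_{j\ge0}c_j(x/x_0)^{-a_j}\quad(x\ge x_0),\qquad a_j\ge\lambda_j,\qquad\sum_{j\ge0}|c_j|\le L.\tag{1.3}$$
The real numbers $c_j$ and $a_j$ are unknown, the exponents need not be separated, and $F$ is unrestricted below $x_0$. After a change of scale we take $x_0=1$, unless stated otherwise. For these classes the answer is decided by the upper density
$$D:=\limsup_{j\to\infty}\,j/\lambda_j.$$

Our basic estimator is as follows. For $h>1$, choose $\widehat F_h\in\mathcal A$ minimizing $\sup_{1\le x\le h}x^\alpha|\widehat F_h(x)-F_n(x)|$ to within $1/n$, and set
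$$\widehat\mu_h:=\int_0^h\overline F_n(x)dx+\int_h^\infty\{1-\widehat F_h(x)\}dx.\tag{1.4}$$
In contrast with estimators of Peng's type, the tail is fitted to the data *below* the threshold, and the threshold grows at most like a power of $\log n$.

Statistics of extremes under censoring usually assumes that a positive proportion of the extremes is uncensored; see Einmahl, Fils-Villetard and Guillou (2008), Bladt and Rodionov (2023) and Necir, Guesmia and Meraghni (2026). Worms and Worms (2021) allow a vanishing proportion within a specified family of tails for $F$ and $G$. For complete data, Hall and Welsh (1984) found the optimal rate for the tail index under a second-order bound, and Brahimi et al. (2013) removed one bias term from Peng's estimator. The preprint arXiv:2612.08077 removes finitely many terms in tail index inference by projecting on Müntz polynomials. Under light-tailed censoring, finitely many terms are not enough.

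On the analytic side, the extrapolation of sparse power series from an interval goes back to Clarkson and Erdős (1943). Hölder-type extrapolation bounds are given by Demanet and Townsend (2019) for analytic functions and by Brown and Grabovsky (2024) for completely monotone ones. We handle the unknown exponents by the comparison principle for Descartes systems (Smith, 1978; Borwein and Erdélyi, 1995, Chapter 3). The link between such bounds and minimax rates follows Donoho and Liu (1991), and optimizing over a confidence band follows Donoho (1988).

Section 2 states the results and Section 3 applies them to particular laws. The proofs are in Section 4. They use an inequality for exponential sums and two bounds for $F_n$, which are established in the Appendix.

## 2. Main results

Define the minimax risk and its exponent by
$$r_n(G):=\inf_{\mu_n}\sup_{F\in\mathcal A}\mathbf E|\mu_n-\mu|,\qquad\kappa(G):=\liminf_{n\to\infty}\frac{\log(1/r_n(G))}{\log n}.$$
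The infimum is over all estimators, including those that use $G$. We shall see that $r_n(G)\ge cn^{-1/2}$, so $\kappa(G)=1/2$ means that $r_n(G)=n^{-1/2+o(1)}$.

**Theorem 2.1.** *Let $\mathcal A$ be given by (1.3).*

1. *$\kappa(G)=1/2$ for every $G$ with $\tau_G=\infty$ if and only if $D<\infty$. If $D=\infty$, then $\kappa(G)=0$ for some $G$ with $\tau_G=\infty$.*
2. *For each $G$ with $1<\tau_G<\infty$, $\kappa(G)>0$ if and only if $D<\infty$.*
3. *$\kappa(G)=1/2$ for every $G$ with $\tau_G>1$ if and only if $D=0$.*

The standard models have $0<D<\infty$. When the $\lambda_j$ form an arithmetic progression with step $\rho$, the cost of censoring is measured by
$$\Psi_n(G):=\sup_{h>0}\min\{-\log\overline G(h),\;h^{-\rho/4}\log n\}.$$

**Theorem 2.2.** *Let $\lambda_j=\alpha+j\rho$ with $\rho>0$. There are positive constants $c,C,h_0,n_0$, depending only on $\alpha,\rho,L$, such that for every $G$, $n\ge n_0$ and $h\ge h_0$,*
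$$\sup_{F\in\mathcal A}\mathbf E|\widehat\mu_h-\mu|\le Cn^{-1/2}\{h/\overline G(h)\}^{1/2}\exp(Ch^{-\rho/4}\log n),\tag{2.1}$$
$$r_n(G)\ge n^{-1/2}(\log n)^{-C}\min\{\overline G(h)^{-1/2},\exp(ch^{-\rho/4}\log n)\}.\tag{2.2}$$
*If $\tau_G>h_0$, then for all large $n$*
$$c\Psi_n(G)-C\log\log n\le\log\{\sqrt n\,r_n(G)\}\le C\Psi_n(G)+C\log\log n.\tag{2.3}$$
*If $\overline G(x)\asymp x^{-\beta}$ as $x\to\infty$, with $\beta\ge0$ satisfying (1.1), then*
$$r_n(G)\asymp n^{-1/2}(\log n)^{2(2+\beta-\alpha)/\rho},\tag{2.4}$$
*and $\widehat\mu_h$ attains this order for $h=(\log n)^{4/\rho}$.*

**Remark 2.1.** If the exponents are known to equal $\alpha+j\rho$, the theorem holds with $2\rho$ in place of $\rho$ in the bounds, in $\Psi_n$ and in the choice of $h$. Thus not knowing the exponents exactly doubles the power of $\log n$ in (2.4).

**Remark 2.2.** Suppose only that $|\overline F(x)-x^{-\alpha}|\le x^{-\alpha-\rho}$ for $x\ge1$. For small $c>0$, both $x^{-\alpha}$ and $x^{-\alpha}+cx^{-\alpha-\rho}(1-h/x)_+$ are such tails. They agree up to $h$, and their means differ by a constant times $h^{1-\alpha-\rho}$. If $n\overline G(h)=1/2$, then with probability at least $1/2$ no observation exceeds $h$. Under exponential censoring the minimax risk is therefore at least of order $(\log n)^{1-\alpha-\rho}$.

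The next result gives confidence intervals, and an estimator that needs no knowledge of the class. For $n\ge30$, let $\mathcal B_n$ be the set of continuous cdf's $F^*$ with $F^*(0)=0$ such that
$$\left|\log\frac{1-F^*(Z_{n-k:n})}{\overline F_n(Z_{n-k:n})}\right|<6\sqrt{\frac{\log n}{k}},\qquad8\log n\le k<n.$$
Let $I_n$ be the smallest closed interval containing the means of all members of $\mathcal A\cap\mathcal B_n$. For $i\ge1$, let $\mathcal A_i$ be the class (1.3) with $x_0=L=i$ and $\lambda_j=1+(j+1)/i$. These classes increase with $i$. Take the first one that meets $\mathcal B_n$, and let $\widehat F$ be a member of the intersection, with mean $\widehat\mu$.

**Theorem 2.3.**

1. *Let $\lambda_j=\alpha+j\rho$. For every $F\in\mathcal A$, every $G$ and $n\ge30$, with probability at least $1-3n^{-3}$, the interval $I_n$ contains $\mu$ and has length at most*
$$C\inf_{h\ge h_0}h\left\{\frac{\log n}{n\overline G(h)}\right\}^{1/2}\exp(Ch^{-\rho/4}\log n),\tag{2.5}$$
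*where $C$ and $h_0$ depend only on $\alpha,\rho,L$.*
2. *Suppose that $\overline F(x)=\sum c_jx^{-a_j}$ for large $x$, with absolute convergence, $a_j>1$ and $\liminf a_j/j>0$. If $\tau_G=\infty$, then almost surely*
$$|\widehat\mu-\mu|\le\int_0^\infty|\widehat F-F|\,dx\le n^{-1/2+o(1)}.$$

We turn to asymptotic normality. Assume that for large $x$
$$\overline F(x)=x^{-\alpha}g(x^{-\rho}),\qquad\alpha>1,\quad\rho>0,\quad g\text{ analytic at }0,\quad g(0)g'(0)\ne0,\tag{2.6}$$
where $\alpha$, $\rho$ and $g$ are unknown. These laws form the union of the increasing classes $\mathcal L_i\subset\mathcal A_i$ defined by $\overline F(x)=\sum_jg_jx^{-\alpha-j\rho}$ for $x\ge i$ and
$$1+1/i\le\alpha\le i,\qquad1/i\le\rho\le i,\qquad|g_0|,|g_1|\ge1/i,\qquad\sum_j|g_j|i^{-\alpha-j\rho}\le i.$$

Let the sample have size $2n$, and split it into two halves. From the first half, choose $\widehat F$ as above with $\mathcal L_i$ in place of $\mathcal A_i$, and call its parameters $\widehat\alpha$ and $\widehat\rho$. From the same half take $h:=\max(2,\lfloor Z_{n-k:n}\rfloor)$ with $k=\lceil2n/\log n\rceil$. Let $\mathcal V$ be the linear span of the functions
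$$x^{-\widehat\alpha-j\widehat\rho}\quad\text{and}\quad x^{-\widehat\alpha-j\widehat\rho}\log x,\qquad0\le j<\lceil\log n\rceil.$$
Let $\nu$ be a signed measure on $[\sqrt h,h]$ of least total variation such that $\int Q\,d\nu=\int_h^\infty Q\,dx$ for all $Q\in\mathcal V$. From the second half compute
$$\widehat W(x):=\int_x^h\overline F_n(y)dy+\int_{[x,h]}\overline F_n\,d\nu,\qquad\check\mu:=\widehat W(0),\qquad\check\sigma^2:=\sum_{Z_i\le h}\frac{\delta_i\widehat W^2(Z_i)}{R_n^2(Z_i)}.$$

**Theorem 2.4.** *Assume (2.6) and $\tau_G=\infty$. Then*
$$\frac{\check\mu-\mu}{\check\sigma}\overset{d}{\to}\mathcal N(0,1)\qquad\text{and}\qquad\check\sigma=n^{-1/2+o_{\mathbb P}(1)}.$$
*Moreover $|\widehat\alpha-\alpha|+|\widehat\rho-\rho|\le n^{-1/2+o(1)}$ with probability tending to one.*

## 3. Examples

Condition (2.6) holds for the following laws when $\alpha>1$:

- the Fréchet tail $1-\exp(-x^{-\alpha})$, with $\rho=\alpha$;
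- the Burr tail $(1+x^\rho)^{-\alpha/\rho}$;
- the absolute value of a Student variable with $\alpha$ degrees of freedom, with $\rho=2$;
- the inverse gamma law with shape $\alpha$, with $\rho=1$.

The condition is preserved by rescaling and by any continuous modification of the cdf on a bounded interval. Part 2 of Theorem 2.3 also covers exact Pareto tails and finite mixtures of all these laws. Tails with logarithmic factors and tails with divergent expansions are not covered.

For $\lambda_j=\alpha+j\rho$, Theorem 2.2 gives the following table, where $\Theta$ denotes exact order.

| Censoring law | $\sqrt n\,r_n(G)$ |
|---|---|
| $\overline G(x)\asymp x^{-\beta}$, with (1.1) | $\Theta\big((\log n)^{2(2+\beta-\alpha)/\rho}\big)$ |
| standard lognormal | $\exp\{(4\rho^{-2}+o(1))(\log\log n)^2\}$ |
| $\overline G(x)=\exp(-x^\zeta)$ | $\exp\{\Theta((\log n)^{4\zeta/(4\zeta+\rho)})\}$ |
| $h_0<\tau_G<\infty$ | $\exp\{\Theta(\tau_G^{-\rho/4}\log n)\}$ |

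For the second row, take $h^{\rho/4}=\log n$ in (2.1) and $h^{\rho/4}=\log n/(\log\log n)^3$ in (2.2). The last two rows follow from (2.3).

For Fréchet laws with $\alpha=2$ and $\beta=3$, one of the settings simulated by Soltane et al. (2015), the rate (1.2) is $n^{-1/3}$, while (2.4) is $n^{-1/2}(\log n)^3$. These comparisons are asymptotic. We report no simulations, and we do not claim that the fits over the non-convex classes above can be computed efficiently.

## 4. Proofs

Each choice of a cdf is made from a fixed countable subset of the class, dense in the uniform norm, by taking the first admissible element. Since $\mathcal B_n$ is open and the mean is continuous on each class, all the procedures are measurable. The constants $c$ and $C$ may change from line to line, and $\mathsf T_N$ is the Chebyshev polynomial of degree $N$.

All the upper bounds come from one stability estimate. Suppose that, for some $\rho>0$ and some integer $j_0\ge0$,
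$$\lambda_j\ge\alpha+(j-j_0)\rho\quad\text{for all }j.\tag{4.1}$$
For $h>1$ put $T:=\log h$, $t_1:=\min(1,T/3)$ and
$$\theta(h):=\frac{2}{\rho t_1}\log\coth\frac{\rho(T-2t_1)}{8}.$$
For $h\ge e^3$ we have $t_1=1$ and $\theta(h)\le Ch^{-\rho/4}$.

**Proposition 4.1.** *Assume (4.1) and $\theta(h)<1$. If $F_1,F_2\in\mathcal A$ and $x^\alpha|F_1(x)-F_2(x)|\le\epsilon$ on $[e^{t_1},h]$, where $\epsilon>0$, then*
$$\int_h^\infty|F_1-F_2|\,dx\le Ch^{1-\alpha}\epsilon^{1-\theta(h)},$$
*with $C$ depending only on $\alpha,\rho,j_0,L,t_1$.*

*Proof.* Let $f(t):=e^{\alpha t}(\overline F_1-\overline F_2)(e^t)$. Since $|f|\le2L$, we may assume $\epsilon<2L$. Put
$$m:=j_0+\lceil\log(2L/\epsilon)/(\rho t_1)\rceil.$$
For $t\ge t_1$, the terms with $j\ge m$ in the two expansions contribute at most $2Le^{-(m-j_0)\rho t}\le\epsilon$ to $|f|$. The sum of the other $2m$ terms is therefore bounded by $2\epsilon$ on $[t_1,T]$.

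Set $q:=2j_0+1$, and label the two terms of rank $j$ by $i=2j-q$ and $i=2j+1-q$. By (4.1), the term with label $i$ is a multiple of $e^{-b_it}$ with $b_i\ge\max(0,i\rho/2)$. Apply Lemma 5.1, after a shift by $t_1$, with $\sigma=\rho/2$, $\eta=t_1/q$ and $N=2m$. For $t\ge T$ it gives
$$|f(t)|\le C\epsilon(1+t-T)^q\coth^{2m}\frac{\rho(T-2t_1)}8\le C\epsilon^{1-\theta(h)}(1+t-T)^q.$$
The last step uses the definition of $m$ and $T-2t_1\ge t_1$. Multiply by $e^{-(\alpha-1)t}$ and integrate over $t\ge T$. $\Box$

Let $1<h<\tau_G$ and $d_n:=\sup_{1\le x\le h}x^\alpha|F_n(x)-F(x)|$. Since $\overline F(x)\le Lx^{-\alpha}$, summing (5.2) over dyadic intervals gives
$$\mathbf Ed_n\le C\{h^\alpha/(n\overline G(h))\}^{1/2}.$$
Apply Proposition 4.1 to $F$ and $\widehat F_h$ with $\epsilon=2d_n+1/n$, and use Jensen's inequality. On $[0,h]$ use (5.2) pointwise. Under (4.1), and if $\theta(h)<1$, we obtain
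$$\sup_{F\in\mathcal A}\mathbf E|\widehat\mu_h-\mu|\le\frac C{\sqrt n}\left\{\int_0^h\frac{dx}{\sqrt{(1+x)^\alpha\overline G(x)}}+\frac{h^{1-\alpha/2}}{\sqrt{\overline G(h)}}\,n^{\theta(h)/2}\right\}.\tag{4.2}$$

For the lower bounds, call a finite sum $\sum_{j\ge1}d_je^{-b_jt}$ *admissible* if $\alpha+b_j\ge\lambda_j$ for all $j$ and $\sum|d_j|(1+b_j)\le1/8$. Let $K$ be the measure on $(0,\infty)$ with $K(t,\infty)=e^{-\alpha t}\overline G(e^t)$. Its mass is at most one.

**Lemma 4.1.** *Let $f=f_1-f_2\ge0$ on $[0,\infty)$, with $f_1,f_2$ admissible, and put $\phi:=|f|+|f'|$. If*
$$\phi^2(0)+\int\phi^2dK\le1/n,\tag{4.3}$$
*then $r_n(G)\ge c\int_0^\infty e^{-(\alpha-1)t}f(t)dt$, where $c>0$ depends only on $\alpha$.*

*Proof.* Set $\overline F_i(e^t):=e^{-\alpha t}\{1/2+f_i(t)\}$ for $t\ge0$, and spread the remaining mass uniformly on $[0,1]$. In the variable $t$, the density is
$$e^{-\alpha t}(\alpha/2+\alpha f_i-f_i')\ge\tfrac38\alpha e^{-\alpha t},$$
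and the survival function is at least $\frac38e^{-\alpha t}$. On $[0,1]$ the density and the survival function are at least $3/8$. Hence $F_1,F_2\in\mathcal A$.

The law of $(Z,\delta)$ is $\overline G\,dF_i$ on $\{\delta=1\}$ and $\overline F_i\,dG$ on $\{\delta=0\}$. By the preceding bounds, the $\chi^2$ divergence between the two laws is at most $C\{\phi^2(0)+\int\phi^2dK\}\le C/n$. For the whole samples it is at most $e^C-1$. The means differ by $f(0)/2+\int e^{-(\alpha-1)t}f(t)dt$. Le Cam's two-point inequality (Tsybakov, 2009, Theorem 2.2) gives the result. $\Box$

The choice $f=cn^{-1/2}e^{-\lambda_1t}$ shows that $r_n(G)\ge cn^{-1/2}$ for every $G$.

### 4.1. Proof of Theorem 2.1

*Upper bounds.* Let $D<\infty$. For every $\rho<1/D$, condition (4.1) holds with some $j_0$. By (4.2),
$$\kappa(G)\ge\{1-\theta(h)\}/2\qquad\text{for each }h\in(1,\tau_G).$$
If $\tau_G=\infty$, let $h\to\infty$. If $D=0$, fix $h$ and let $\rho\to\infty$. In both cases $\theta(h)\to0$, so $\kappa(G)=1/2$.

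Now let $D<\infty$ and $1<\tau_G<\infty$. Fix $h\in(1,\tau_G)$, and fix $h'\ge\max(h,e^3)$ with $\theta(h')\le1/2$. The function $f$ in the proof of Proposition 4.1 is analytic and bounded by $2L$ on the half-plane $\operatorname{Re}t>0$. By the two-constants theorem, there is $\omega\in(0,1)$, depending only on $h$ and $h'$, such that $|f|\le\epsilon$ on $[t_1,T]$ implies $|f|\le C\epsilon^\omega$ on $[t_1,\log h']$. Proposition 4.1, applied at $h'$, then gives $\int_h^\infty|F_1-F_2|dx\le C\epsilon^{\omega/2}$. Taking $\epsilon=2d_n+1/n$ shows that $\widehat\mu_h$ has risk $O(n^{-\omega/4})$. Hence $\kappa(G)>0$.

*Lower bounds.* Let $D>0$. Fix $0<s<D$ and $0<T<s\log2$, and put
$$w:=e^{-T/s}(1-e^{-T/s})<1/4.$$
There are infinitely many $m$ with $\lambda_m\le m/s$. For these, let
$$f(t):=3^{-m}v^m(1-v)^{m-1},\qquad v=e^{-t/s}.$$
This sum has $m$ terms, with exponents in $[m/s,2m/s]$, and the absolute values of its coefficients add up to less than $(2/3)^m$. It is therefore admissible for large $m$. With $\mathrm B$ the beta function,
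$$\int_0^\infty e^{-(\alpha-1)t}f(t)dt=3^{-m}s\,\mathrm B(m+(\alpha-1)s,m)=12^{-m+o(m)}.$$

On $[0,T]$ we have $v(1-v)\le w$, hence $\phi\le Cm(w/3)^m$. So there are integers $n_m$, with $\log n_m\sim2m\log(3/w)$, such that $\phi^2\le1/(4n_m)$ on $[0,T]$. Since $\phi\le1$ everywhere, (4.3) holds for $n=n_m$ whenever $\overline G(e^T)\le1/(2n_m)$. Uniformly over such $G$,
$$\frac{\log(1/r_{n_m}(G))}{\log n_m}\le\frac{\log12}{2\log(3/w)}+o(1).\tag{4.4}$$

As $3/w>12$, this gives $\kappa(G)<1/2$ when $1<\tau_G\le e^T$, which completes part 3. If $D=\infty$ and $1<\tau_G<\infty$, take $T=\log\tau_G$ and let $s\to\infty$. Then $w\to0$, so $\kappa(G)=0$, which completes part 2.

Finally, let $D=\infty$. For $i\ge2$ take $T=i$ and $s=i^2$, so that $w\le1/i$. Choose $m$ so large that the $o(1)$ term in (4.4) is below $1/i$ and the integers $n(i):=n_m$ increase. Every $G$ with $0<\overline G(e^i)\le1/(2n(i))$ for all $i\ge2$ has $\tau_G=\infty$ and $\kappa(G)=0$. This completes part 1. $\Box$

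### 4.2. Proof of Theorem 2.2

Choose $h_0\ge e^3$ such that $\theta(h)\le1/2$ and $h^{-\rho/2}\le1/2$ for $h\ge h_0$. Since $\alpha>1$, (2.1) follows from (4.2). If $\overline G(x)\asymp x^{-\beta}$, (1.1) holds and $h=(\log n)^{4/\rho}$, then $n^{\theta(h)}$ is bounded and both terms in the braces of (4.2) are $O(h^{(2+\beta-\alpha)/2})$. This is the upper bound in (2.4).

For the lower bounds, let $P$ be a polynomial of degree $d\le(\log n)/10$, divisible by $v^2$, with $0\le P\le1$ on $[0,1]$. For $0<\epsilon\le n^{-1/4}$ put
$$f(t):=\epsilon P(v),\qquad v=e^{-\rho t/2}.$$
Let $f_1$ collect the even powers of $v$ and $-f_2$ the odd ones. Their exponents are $j\rho$ and $(j+1/2)\rho$ respectively, with $j\ge1$. The Bernstein–Walsh inequality gives $|P|\le(3+2\sqrt2)^d$ on the unit circle, so each coefficient of $P$ is at most $6^d\le n^{0.18}$ in modulus. Hence $f_1$ and $f_2$ are admissible for large $n$. Moreover,
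$$\phi\le C\epsilon(P+v|P'|),\qquad\int_0^\infty e^{-(\alpha-1)t}f(t)dt=\frac{2\epsilon}\rho\int_0^1v^{2(\alpha-1)/\rho-1}P(v)dv.\tag{4.5}$$

*Proof of (2.2).* Let $N:=\lfloor(\log n)/25\rfloor$, $v_0:=h^{-\rho/2}$ and $P(v):=v^2S(v)$, where
$$S(v):=\mathsf T_N^2\Big(\frac{1+v_0-2v}{1-v_0}\Big)\Big/\mathsf T_N^2\Big(\frac{1+v_0}{1-v_0}\Big).$$
Then $S(0)=1$ and $0\le S\le1$ on $[0,1]$. Since
$$\mathsf T_N\Big(\frac{1+v_0}{1-v_0}\Big)=\cosh\Big(N\log\frac{1+\sqrt{v_0}}{1-\sqrt{v_0}}\Big),\tag{4.6}$$
we also have $S\le4e^{-4N\sqrt{v_0}}$ on $[v_0,1]$.

Markov's inequality for polynomials, on $[0,1]$ and on $[v_0,1]$, gives $\phi\le C\epsilon N^2$ everywhere and $\phi\le C\epsilon N^2e^{-N\sqrt{v_0}}$ for $t\le\log h$. As $K(\log h,\infty)\le\overline G(h)$, condition (4.3) holds for
$$\epsilon:=cn^{-1/2}N^{-2}\min\{\overline G(h)^{-1/2},e^{N\sqrt{v_0}}\}\le n^{-1/4}.$$
Markov's inequality also gives $S\ge1/2$ on $[0,1/(16N^2)]$. The integral in (4.5) is thus at least $c\epsilon N^{-C}$, and Lemma 4.1 yields (2.2).

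*Proof of (2.3).* If $G\not\equiv0$, the supremum defining $\Psi_n$ is attained at the point $h_n$ where its two terms are equal, and $h_n\ge h_0$ for large $n$. Use $h=h_n$ in (2.2) and $h=\min\{h_n,(\log n)^{4/\rho}\}$ in (2.1). If $G\equiv0$, use $h=(\log n)^{4/\rho}$ in both.

*Lower bound in (2.4).* Fix an integer $k$ with $(k-3)\rho>\alpha+\beta$. Put $N:=\lfloor(\log n)/(20k)\rfloor$, $y:=N^2v$ and
$$J(v):=\frac{1-\mathsf T_N(1-2v)}{2N^2v},\qquad P(v):=y^2J^k(v).$$
We have $J(0)=1$. The bounds $|\mathsf T_N|\le1$ and $|\mathsf T_N'|\le N^2$ on $[-1,1]$ give $0\le J\le\min(1,1/y)$ and $|vJ'|\le2$. Hence $0\le P\le1$ and $\phi\le C\epsilon\min(1,y^{3-k})$.

Write $x=e^t$ and $h:=N^{4/\rho}$, so that $y=(x/h)^{-\rho/2}$. Then
$$\phi^2\le C\epsilon^2\min\{1,(x/h)^{(k-3)\rho}\},\qquad K(t,\infty)\le Cx^{-\alpha-\beta}.$$
Integration by parts bounds the left side of (4.3) by $C\epsilon^2h^{-\alpha-\beta}$. We may therefore take $\epsilon=cn^{-1/2}h^{(\alpha+\beta)/2}$. By Markov's inequality $J\ge1/2$ for $y\le1/4$, so the integral in (4.5) is at least
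$$c\epsilon h^{1-\alpha}=cn^{-1/2}N^{2(2+\beta-\alpha)/\rho}.$$
Lemma 4.1 completes the proof. $\Box$

For Remark 2.1, the difference of two expansions has only the exponents $j\rho$. Use Lemma 5.1 with $q=0$ and $\sigma=\rho$ in Proposition 4.1, and take $v=e^{-\rho t}$ and $f_2=0$ in the lower bounds.

### 4.3. Proof of Theorem 2.3

Work on the event of part 2 of Proposition 5.1. There $F\in\mathcal B_n$, so $\mu\in I_n$. For any $F^*\in\mathcal A\cap\mathcal B_n$ and $h_0\le h<\tau_G$, use (5.3) on $[0,h]$. Then apply Proposition 4.1 with
$$\epsilon=Ch^\alpha\{\log n/(n\overline G(h))\}^{1/2}\ge n^{-1/2}.$$
This gives
$$\int_0^\infty|F^*-F|\,dx\le Ch\left\{\frac{\log n}{n\overline G(h)}\right\}^{1/2}n^{\theta(h)/2},\tag{4.7}$$
which proves part 1.

In part 2, $F$ belongs to some $\mathcal A_i$. By the Borel–Cantelli lemma, almost surely the above event occurs for all large $n$. Then $\mathcal A_i$ meets $\mathcal B_n$, and $\widehat F\in\mathcal A_i$ because the classes increase. After rescaling, (4.7) applies to $F^*=\widehat F$. Let $n\to\infty$ and then $h\to\infty$. $\Box$

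### 4.4. Proof of Theorem 2.4

Fix $i$ with $F\in\mathcal L_i$. Constants may now depend on $F$ and $G$. With probability tending to one, the first half of the sample satisfies
$$\widehat F\in\mathcal L_i,\qquad\int|\widehat F-F|\,dx\le n^{-1/2+o(1)},\qquad\frac1{\log n}\le\overline H(Z_{n-k:n})\le\frac3{\log n}.$$
The first two properties follow as in Section 4.3. The third holds because $\overline H(Z_{n-k:n})$ is a uniform order statistic. On this event $\overline H(h)\ge1/\log n$ and $h\le C\log n$. Also $h$ exceeds a deterministic sequence tending to infinity, because $\overline H$ is everywhere positive. We condition on such a first half; all the bounds below are uniform over it.

*The exponents.* Write $a_j=\alpha+j\rho$ and $\widehat a_j=\widehat\alpha+j\widehat\rho$. Let $Q$ be the difference of the two expansions, each cut after $l:=\lceil i\log n\rceil$ terms, and put $x_1:=i\exp(1)$. The omitted terms have integral $O(1/n)$ over $[x_1,\infty)$, so
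$$\epsilon_n:=\int_{x_1}^\infty|Q|\,dx\le n^{-1/2+o(1)}.$$
The function $U(z):=\int_{x_1}^\infty(x/x_1)^{z-1}Q(x)dx$ is rational, since a power $x^{-a}$ contributes $x_1^{1-a}/(a-z)$. It is bounded by $\epsilon_n$ on the line $\operatorname{Re}z=1$. Let
$$B(z):=\prod_{a'}\frac{a'-z}{a'+z-2},$$
where $a'$ runs over the distinct values among the $a_j$ and $\widehat a_j$ with $j<l$. Then $|B|=1$ on that line, and the maximum principle gives $|BU|\le\epsilon_n$ for $\operatorname{Re}z\ge1$.

Suppose that $a\in\{a_0,a_1\}$ is none of the $\widehat a_j$. Evaluating $BU$ at $a$ and using $|g_0|,|g_1|\ge1/i$, we get
$$\prod_{a'\ne a}\frac{|a'-a|}{a'+a-2}\le C\epsilon_n.$$
At most one $a'\ne a$ lies at distance less than $1/(2i)$ from $a$. The other factors have product at least $c\exp(-C\sum1/a')\ge cl^{-C}$. Hence, in all cases, $a_0$ and $a_1$ each lie within $Cl^C\epsilon_n$ of some $\widehat a_j$. The same holds with the two sequences interchanged. Both sequences have step at least $1/i$, so for large $n$ their first terms match, and so do their second terms. Therefore
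$$|\widehat\alpha-\alpha|+|\widehat\rho-\rho|\le n^{-1/2+o(1)}.\tag{4.8}$$

*The weights and the bias.* Let $m:=\lceil\log n\rceil$. The function $te^{-bt}$ is the locally uniform limit of $(e^{-bt}-e^{-(b+u)t})/u$ as $u\downarrow0$. So Lemma 5.1, with $q=\eta=1$, $\sigma=\widehat\rho/2$ and $N=2m$, applies to $x^{\widehat\alpha}Q(x)$ for every $Q\in\mathcal V$. It gives
$$\Big|\int_h^\infty Q\,dx\Big|\le Ch\exp(Cmh^{-\widehat\rho/8})\sup_{[\sqrt h,h]}|Q|.$$
By the Hahn–Banach and Riesz theorems, $\nu$ has total variation at most $n^{o(1)}$.

Now consider the following element of $\mathcal V$:
$$Q(x):=\sum_{j<m}g_ji^{-a_j}(x/i)^{-\widehat a_j}\{1-(a_j-\widehat a_j)\log(x/i)\}.$$
For large $n$ we have $(\sqrt h/i)^{-m/i}\le1/n$, which controls the terms of $\overline F$ with $j\ge m$. Taylor's formula and (4.8) control the others. For $x\ge\sqrt h$,
$$|\overline F(x)-Q(x)|\le n^{-1+o(1)}\{1+\log^2(x/i)\}(x/i)^{-1-1/i}.$$
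Define $W$ like $\widehat W$, with $\overline F$ in place of $\overline F_n$. Since $\int Q\,d\nu=\int_h^\infty Q\,dx$, we obtain
$$|W(0)-\mu|\le n^{-1+o(1)},\qquad\sup_{[0,h]}|W|\le n^{o(1)}.\tag{4.9}$$

*The Gaussian limit.* We use the processes $\xi$, $\Lambda$ and $M_n$ of the Appendix, for the second half of the sample. With probability tending to one $R_n(h)\ge n/(2\log n)$, and then
$$\xi(x)=1-\int_0^x\frac{\xi(y-)}{R_n(y)}dM_n(y),\qquad x\le h.$$
By (5.5) and the Dvoretzky–Kiefer–Wolfowitz inequality,
$$\sup_{[0,h]}\Big\{|\xi-1|+\Big|\frac{R_n}{n\overline H}-1\Big|\Big\}=O_{\mathbb P}(n^{-1/2}\log n).\tag{4.10}$$
Thus the integrand differs from $1/(n\overline H)$ by $O_{\mathbb P}(n^{-3/2}\log^2n)$, while $\langle M_n\rangle(h)\le n\Lambda(h)\le n\log\log n$. Lenglart's inequality gives, uniformly on $[0,h]$,
$$\xi(x)-1=-\frac1n\int_0^x\frac{dM_n}{\overline H}+O_{\mathbb P}(n^{-1}\log^3n).$$
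Multiply by $\overline F$, integrate against $dx+d\nu$ and use (4.9). This yields
$$\sqrt n(\check\mu-\mu)=-\frac1{\sqrt n}\int_0^h\frac W{\overline H}\,dM_n+o_{\mathbb P}(1).$$
The integral is a sum of $n$ independent, identically distributed, centred variables bounded by $n^{o(1)}$. Their variance is
$$V_n:=\int_0^h\frac{W^2}{\overline H}d\Lambda=\mathbf E\left[\delta\mathbf 1\{Z\le h\}\frac{W^2(Z)}{\overline H^2(Z)}\right]\le n^{o(1)}.$$

Fix $x_2$ with $F(x_2)>0$. For large $n$, $\nu$ has no mass on $[0,x_2]$, so $W(x)=W(0)-\int_0^x\overline F(y)dy$ there. Since $d\Lambda/\overline H\ge dF$ and $F$ is continuous,
$$V_n\ge\min_{u\in\mathbb R}\int_0^{x_2}\Big(u-\int_0^x\overline F(y)dy\Big)^2dF(x)>0,$$
and this bound does not depend on $n$. Lindeberg's theorem gives $\sqrt{n/V_n}\,(\check\mu-\mu)\overset d\to\mathcal N(0,1)$.

Finally, by (4.10), $n\check\sigma^2$ differs by $o_{\mathbb P}(1)$ from the sample mean of the variables $\delta\mathbf 1\{Z\le h\}W^2(Z)/\overline H^2(Z)$. By Chebyshev's inequality this mean is $V_n+o_{\mathbb P}(1)$. Hence $n\check\sigma^2/V_n\to1$ in probability, and the theorem follows. $\Box$

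## 5. Appendix

We use Descartes' rule of signs for exponential sums: a non-zero sum has no more real zeros, counted with multiplicity, than there are sign changes in its coefficients ordered by exponent. In particular, if a sum of $l$ terms has $l-1$ distinct zeros, then its coefficients are non-zero and alternate in sign, these zeros are simple, and there are no others. The case $q=0$ of the next lemma is a form of the classical comparison principle cited in the Introduction.

**Lemma 5.1.** *Let $q\ge0$ and $N\ge1$ be integers, $\sigma,\eta>0$ and $T>q\eta$. Let $f(t)=\sum_{i=-q}^Nd_ie^{-b_it}$, with real $d_i$ and $b_i\ge\max(0,i\sigma)$. If $|f|\le1$ on $[0,T]$, then for all $t\ge0$*
$$|f(t)|\le2^q\Big\{2+\frac{(t-T)_+}\eta\Big\}^q\coth^N\frac{\sigma(T-q\eta)}4.\tag{5.1}$$

*Proof.* First let $q=0$. After merging equal exponents, sorting, and adding terms with zero coefficients, we may assume that $b_0<\dots<b_N$ and $b_i\ge i\sigma$. Put $v_0:=e^{-\sigma T}$ and
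$$\Pi(t):=\mathsf T_N\Big(\frac{1+v_0-2e^{-\sigma t}}{1-v_0}\Big).$$
There are points $0=s_0<\dots<s_N=T$ with $\Pi(s_k)=(-1)^{N-k}$. Let $\ell_k$ be the sum with exponents $b_0,\dots,b_N$ that equals $1$ at $s_k$ and $0$ at the other points. It exists by Descartes' rule. On $(T,\infty)$ it has the sign $\varepsilon:=(-1)^{N-k}$. This is the sign of the coefficient of $e^{-b_0t}$, so the coefficient of $e^{-b_it}$ has sign $\varepsilon(-1)^i$.

Lower one exponent $b_i$ to $\widetilde b_i$, keeping the strict order, and let $\widetilde\ell_k$ be the new interpolant. The difference $\widetilde\ell_k-\ell_k$ has $N+2$ terms and vanishes at $s_0,\dots,s_N$. So its coefficients alternate and it has no zero beyond $T$. The exponent $\widetilde b_i$ has rank $i$ in this difference, and its coefficient has sign $\varepsilon(-1)^i$. The difference therefore has sign $\varepsilon$ on $(T,\infty)$, that is, $|\widetilde\ell_k|>|\ell_k|$ there.

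Lower $b_0,b_1,\dots,b_N$ in turn to $0,\sigma,\dots,N\sigma$, and call the final interpolants $\ell_k^0$. For $t>T$, using (4.6),
$$|f(t)|\le\sum_k|\ell_k(t)|\le\sum_k(-1)^{N-k}\ell^0_k(t)=\Pi(t)\le\mathsf T_N\Big(\frac{1+v_0}{1-v_0}\Big)\le\coth^N\frac{\sigma T}4.$$

Now let $q\ge1$. Put $f_0:=f$, $T_j:=T-j\eta$ and
$$f_j(t):=f_{j-1}(t+\eta)-e^{-b_{-j}\eta}f_{j-1}(t),\qquad1\le j\le q.$$
Then $|f_j|\le2^j$ on $[0,T_j]$, and $f_q$ involves only $b_0,\dots,b_N$. By the first part, $|f_q|\le A:=2^q\coth^N(\sigma T_q/4)$ on $[0,\infty)$.

We show by downward induction on $j$ that $|f_j(t)|\le A\{2+(t-T_j)_+/\eta\}^{q-j}$. Assume this for $j$, and let $t>T_{j-1}$. Apply the inequality
$$|f_{j-1}(t)|\le|f_{j-1}(t-\eta)|+|f_j(t-\eta)|$$
$l:=\lceil(t-T_{j-1})/\eta\rceil$ times. It gives
$$|f_{j-1}(t)|\le2^{j-1}+lA\{2+(t-T_{j-1})/\eta\}^{q-j}\le A\{2+(t-T_{j-1})/\eta\}^{q-j+1}.$$
The case $j=0$ is (5.1). $\Box$

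**Proposition 5.1.** *There is an absolute constant $C$ such that the following hold for all continuous $F$ and $G$.*

1. *For $0\le y\le z<\tau_G$,*
$$\mathbf E\sup_{y\le x\le z}|F_n(x)-F(x)|\le C\left\{\frac{\overline F(y)}{n\overline G(z)}\right\}^{1/2}.\tag{5.2}$$
2. *For $n\ge30$, with probability at least $1-3n^{-3}$, we have $F\in\mathcal B_n$ and*
$$|F^*(x)-F(x)|\le C\left\{\frac{\log n}{n\overline G(x)}\right\}^{1/2}\qquad\text{for all }F^*\in\mathcal B_n,\ x<\tau_G.\tag{5.3}$$

*Proof.* Put $\Lambda:=-\log\overline F$ and $\xi:=\overline F_n/\overline F$. The process
$$M_n(x):=\sum_i\delta_i\mathbf 1\{Z_i\le x\}-\int_0^xR_n\,d\Lambda$$
is a martingale with predictable variation $\int R_n\,d\Lambda$ (Gill, 1980). Up to $Z_{n:n}$, the stochastic exponential of $u\int R_n^{-1}dM_n$ is
$$\overline F^u(x)\prod_{Z_i\le x}\{1+u\delta_i/R_n(Z_i)\}.$$
As long as the factors are non-negative, this local martingale is a supermartingale. The choice $u=-1$ gives $\mathbf E\xi(x)\le1$.

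For $1\le|u|\le k/2$ and $r>k$, the bound $|\log(1+v)-v|\le v^2$ for $|v|\le1/2$ implies
$$(1-1/r)^{-u}\le(1+u/r)e^{2u^2/r^2}.$$
Since $\sum_{r>k}r^{-2}\le1/k$, every stopping time $S\le Z_{n-k:n}$ satisfies
$$\mathbf E\,\xi^{-u}(S)\le e^{2u^2/k}.\tag{5.4}$$
Take $u=-2$ and $k\ge4$. Then $\xi$ stopped at $Z_{n-k:n}$ is a square integrable martingale with mean one, and Doob's inequality gives
$$\mathbf E\sup_{x\le Z_{n-k:n}}\{\xi(x)-1\}^2\le C/k.\tag{5.5}$$

*Part 1.* Let $b:=n\overline H(z)>0$. We first show that the left side of (5.2) is at most $C\overline F(y)/\sqrt b$. The supremum never exceeds $\overline F(y)\{\xi(y)+1\}$, which settles the case $b<8$.

For $b\ge8$, take $k=\lfloor b/2\rfloor$ and $E:=\{Z_{n-k:n}\ge z\}$. Chernoff's bound gives $\mathbb P(E^c)\le e^{-b/8}$. On $E$ use (5.5). On $E^c$ use
$$\mathbf E[\xi(y);E^c]\le\mathbb P(E^c)+\mathbf E[1-\xi(y);E]\le C/\sqrt b.$$
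This proves the claim. Now split $[y,z]$ at points where $\overline F=2^{-j}\overline F(y)$, apply the claim to each piece, and sum the geometric series. Where $\overline F$ vanishes, so does $\overline F_n$.

*Part 2.* Write $z_k:=Z_{n-k:n}$, $z_n:=0$ and $k_0:=\lceil8\log n\rceil$. By (5.4) with $u=\pm\sqrt{2k\log n}$, the cdf $F$ violates each inequality defining $\mathcal B_n$ with probability at most $2n^{-4}$. For $k\ge k_0$, Chernoff's bound gives
$$\mathbb P\{\overline H(z_k)>4k/n\}\le e^{-9k/8}\le n^{-9}.$$
Exclude all these events, and let $F^*\in\mathcal B_n$.

Suppose that $z_{k+1}\le x\le z_k$ with $k_0\le k<n$. From $z_{k+1}$ to $z_k$ the function $\log\overline F_n$ changes by at most $1/k$. By monotonicity,
$$\Big|\log\frac{1-F^*(x)}{\overline F(x)}\Big|\le13\sqrt{\frac{\log n}k}<5.$$
Thus $|F^*(x)-F(x)|\le C\overline F(x)\sqrt{(\log n)/k}$. Since $n\overline H(x)\le8k$, this gives (5.3).

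For $x>z_{k_0}$, both survival functions are at most $e^5\overline F(z_{k_0})\le C\log n/(n\overline G(x))$. They are also at most one, so (5.3) holds again. $\Box$

## References

Akritas, M.G. (2000). The central limit theorem under censoring. *Bernoulli* 6, 1109–1120.

arXiv:2612.08077 (2026). Honest confidence sets for the tail index under second-order bias of unknown exponent. Preprint.

Bladt, M. and Rodionov, I. (2023). Censored extreme value estimation. arXiv:2312.10499.

Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

Brahimi, B., Meraghni, D., Necir, A. and Yahia, D. (2013). A bias-reduced estimator for the mean of a heavy-tailed distribution with an infinite second moment. *J. Statist. Plann. Inference* 143, 1064–1081.

Brown, H.J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

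Clarkson, J.A. and Erdős, P. (1943). Approximation by polynomials. *Duke Math. J.* 10, 5–11.

Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.* 19, 297–331.

Donoho, D.L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* 16, 1390–1420.

Donoho, D.L. and Liu, R.C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19, 633–667.

Einmahl, J.H.J., Fils-Villetard, A. and Guillou, A. (2008). Statistics of extremes under random censoring. *Bernoulli* 14, 207–227.

Gill, R.D. (1980). *Censoring and Stochastic Integrals*. Mathematisch Centrum, Amsterdam.

Hall, P. and Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* 12, 1079–1084.

Kaplan, E.L. and Meier, P. (1958). Nonparametric estimation from incomplete observations. *J. Amer. Statist. Assoc.* 53, 457–481.

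Necir, A., Guesmia, N.E. and Meraghni, D. (2026). Weighted and truncated tail index estimation under random censoring: a unified full-range framework. arXiv:2605.13650.

Peng, L. (2001). Estimating the mean of a heavy tailed distribution. *Statist. Probab. Lett.* 52, 255–264.

Smith, P.W. (1978). An improvement theorem for Descartes systems. *Proc. Amer. Math. Soc.* 70, 26–30.

Soltane, L., Meraghni, D. and Necir, A. (2015). Estimating the mean of a heavy-tailed distribution under random censoring. arXiv:1507.03178.

Stute, W. (1995). The central limit theorem under random censorship. *Ann. Statist.* 23, 422–439.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Worms, J. and Worms, R. (2021). Estimation of extremes for heavy-tailed and light-tailed distributions in the presence of random censoring. *Statistics* 55, 979–1017.
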